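# Bounded Total Regret without Excitation: An Online Critic for Optimal Value Functions in Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an online critic that learns to solve an undiscounted nonlinear regulator problem from the trajectories it controls, with no persistency of excitation. The model and its first derivatives are evaluated only at the current state. The linearized problem and one admissible policy are assumed known, and the state cost and optimal value function have quadratic lower bounds. On a large enough ball, the optimal value function must differ from its quadratic part by an element, with known norm bound, of a reproducing kernel Hilbert space (RKHS) of $C^3$ functions. For any sequence of initial states in a compact set, the expected excess cost, summed over infinitely many episodes, is then at most a constant times the squared native norm of the initial error. No convexity of the state cost or value function is needed, and the initial critic need not be stabilizing on that set. The constant depends on norm bounds for the data, but not otherwise on the state dimension or the number of basis functions. We also derive fill distance bounds on the closed-loop cost. An example shows that the quadratic order is optimal, and that greedy critics driven by the scalar Bellman residual can have linear regret.

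## I. Introduction

The optimal feedback for a nonlinear regulator is determined by the Hamilton-Jacobi-Bellman (HJB) equation. Adaptive dynamic programming replaces its solution by an approximation, the critic, that is tuned while the plant runs. The theory of these methods has a basic difficulty. Convergence proofs ask for persistently exciting (PE) trajectories, whereas a good regulator removes excitation. Probing signals can restore it, but they add to the cost that is to be minimized.

The synchronous algorithm of [2] is ultimately bounded under PE. Later methods use rank conditions at simulated states [3], or value iteration on sufficiently rich data [4]. Kernel methods that collocate or sample over the whole domain are studied in [5], [6]. Niu et al. [1] placed the online critic in a native space and related its accuracy to the fill distance of the centers. Their results concern a fixed policy. The bound on the value error is divided by a PE constant that depends on the basis, and the bound that avoids PE controls the residual along the trajectory. Neither bounds the distance from optimal performance.

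In reinforcement learning, bounded regret is known for deterministic finite-horizon problems whose hypothesis class has finite eluder dimension [7]. Nearly logarithmic regret is obtained in [8] for finite-horizon parametric diffusions under an exploration condition, by controlling derivatives of the Bellman residual. The closest laws to ours learn the gradient of the value function, as in Werbos's dual heuristic programming (DHP) [9]. Fairbank and Alonso [10] showed that learning this gradient along one greedy trajectory makes the trajectory extremal, so that local exploration is unnecessary. They also showed that DHP can diverge under a greedy policy [11]. An offline value-gradient iteration for discounted problems is analyzed in [12].

This work gives a continuous-time law of DHP type whose gain grows exponentially with the cost accumulated in the episode. When the optimal value function lies in a known ball of the native space and Assumptions 1–3 below hold, its expected total regret is finite (Theorem 2). To our knowledge, this is the first such bound for an online critic on an undiscounted nonlinear problem with an infinite-dimensional hypothesis class. The proof has two parts. A dissipation inequality shows that the excess cost of a converging run is paid for by a decrease of the critic error in the native norm. A supervisor then uses the admissible policy to turn a failing run, with fixed probability, into a decrease of fixed size.

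Squared distance is used as a potential in the analysis of temporal differences in [13], and exponential weights are a classical device for Volterra inequalities. Handing control from a guide policy to a learner is the idea of jump-start learning [14].

## II. Problem Statement

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty r(x,u)\,dt,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $r=Q(x)+u^{\rm T}Ru$ and $R\succ0$. Let $V^\star$ be the optimal value function. With $G\triangleq\frac12gR^{-1}g^{\rm T}$, the Hamiltonian is

$$\mathcal H(x,p)\triangleq Q(x)+p^{\rm T}f(x)-\tfrac12p^{\rm T}G(x)p.\tag{2}$$

A critic $v$ has a greedy policy, a closed-loop vector field and a Bellman residual, given by

$$\mu_v\triangleq-\tfrac12R^{-1}g^{\rm T}\nabla v,\qquad F_v\triangleq f-G\nabla v,\qquad \mathcal R_v(x)\triangleq\mathcal H(x,\nabla v(x)).$$

**Assumption 1.** The functions $f,g,Q$ are $C^2$, with $f(0)=0$ and $Q(0)=0$. For a known $\alpha>0$, we have $Q(x)\ge\alpha|x|^2$ and $V^\star(x)\ge\alpha|x|^2$. A locally Lipschitz feedback $\mu_0$ is known whose trajectories exist for all $t\ge0$ and whose cost $V_{\mu_0}$ is locally bounded on $\mathbb R^n$.

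Initial states lie in a compact set $X_0$. Choose numbers

$$b_1\ge1+\sup_{X_0}V_{\mu_0},\qquad \beta\ge\sup_{\alpha|x|^2\le b_1}V_{\mu_0}(x),\qquad b_2\triangleq b_1+\beta+2,\tag{3}$$

and let $\Omega$ be the closed ball of radius $1+\sqrt{b_2/\alpha}$ about the origin.

**Assumption 2.** On $\Omega$, the function $V^\star$ is a $C^3$ solution of the HJB equation $\mathcal R_{V^\star}=0$, and $\nabla^2V^\star(0)=I$.

The last condition is a normalization. The Hessian $P$ of $V^\star$ at the origin is the unique positive definite solution of the Riccati equation of the linearized problem. The substitution $x\to P^{1/2}x$, made before $\alpha$ and $\Omega$ are chosen, turns it into $I$. We write $v^\circ(x)\triangleq\frac12|x|^2$ and $u^\star\triangleq\mu_{V^\star}$.

The controller faces a sequence of infinite-horizon regulation tasks, called episodes. Episode $k$ starts at a point $x_k\in X_0$, which may depend in any measurable way on the earlier episodes. If its cost is $J_k$, the regret is

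$$\mathrm{Reg}_K\triangleq\sum_{k=1}^K\big(J_k-V^\star(x_k)\big).$$

Every term is nonnegative, and every cost of learning is included. No richness is required of the points $x_k$, which may all coincide. Our goal is to bound $\mathrm{Reg}_K$ independently of $K$.

## III. Notation and Preliminaries

### A. The Native Space

Let $H$ be an RKHS on $\Omega$ with kernel $\mathfrak K$. Matrices and higher derivatives are measured in Euclidean operator norms.

**Assumption 3.** Each $\phi\in H$ is $C^3$ and vanishes at the origin together with its first and second derivatives. Moreover, $\|D^3\phi(x)\|\le\kappa\|\phi\|_H$ on $\Omega$.

Such a space is obtained from any native space that embeds in $C^3(\Omega)$, by passing to the closed subspace on which the vanishing conditions hold. Sobolev-Matérn spaces of order $s>n/2+3$ qualify. For the Gaussian kernel $e^{-|x-y|^2/2}$, one may take $\kappa=\sqrt{15}$ in every dimension.

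Define $\mathcal D_x:H\to\mathbb R^n$ by $\mathcal D_x\phi\triangleq\nabla\phi(x)$. The reproducing property gives $\mathcal D_x^*\zeta=\zeta^{\rm T}\nabla_x\mathfrak K(x,\cdot)$. We set $\Gamma(x)\triangleq\mathcal D_x\mathcal D_x^*\in\mathbb R^{n\times n}$. Between episodes, critics are kept in the ball

$$\mathcal B\triangleq\{v^\circ+\phi:\ \phi\in H,\ \|\phi\|_H\le B\}.$$

Let $L\ge1$ be a known upper bound for:

- the numbers $1/\alpha$, $b_2$, $B$ and $\kappa$;
- the functions $V_{\mu_0}$, $|f+g\mu_0|$ and $\|D^3V^\star\|$ on $\Omega$;
- the norms on $\Omega$ of $f,G,Q$ and their first two derivatives.

Throughout, $C$ denotes a positive constant that depends only on $L$ and may change from line to line.

Both $Q$ and $V^\star$ have a minimum at the origin. Taylor's formula therefore gives, for $x,x'\in\Omega$ and $\|v-v^\circ\|_H\le B+1$,

$$\begin{gathered}|\nabla v(x)-x|+|\nabla V^\star(x)-x|\le C|x|^2,\qquad\|\nabla^2v(x)\|\le C,\\ \|\mathcal D_x\|+|F_v(x)|+|\nabla\mathcal R_v(x)|\le C|x|,\qquad\|\mathcal D_x-\mathcal D_{x'}\|\le C|x-x'|.\end{gathered}\tag{4}$$

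### B. Greedy Runs and the Costate Equation

A *greedy run* is a solution in $\Omega$ of $\dot x=F_{v_t}(x)$, where $t\mapsto v_t$ is continuous and $\|v_t-v^\circ\|_H\le B+1$. Along such a run, put

$$p\triangleq\nabla v_t(x),\qquad p^\star\triangleq\nabla V^\star(x),\qquad q\triangleq p-p^\star,\qquad c(t)\triangleq\int_0^tr\,dt'.$$

Completing the square in the HJB equation gives

$$c(t)+V^\star(x(t))=V^\star(x(0))+\mathcal E(t),\tag{5}$$

where the *excess* is

$$\mathcal E(t)\triangleq\int_0^t(u-u^\star)^{\rm T}R(u-u^\star)\,dt'=\int_0^t\tfrac12q^{\rm T}Gq\,dt'.$$

**Lemma 1.** There are $C_0>0$ and $\rho\in(0,1]$, depending only on $L$, such that every greedy run has the following properties.

1. If $|x(t_0)|\le\rho$, then $|x(t)|\le\rho e^{-\alpha(t-t_0)/2}$ for $t\ge t_0$, and the excess after $t_0$ is at most $1/8$.
2. If $t\mapsto v_t$ is $C^1$, then
$$\dot p+\mathcal H_x(x,p)=\dot q+Mq,\tag{6}$$
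where $\|M(t)\|\le C$ and $w^{\rm T}M(t)w\le(-\alpha+C_0|x(t)|)|w|^2$ for all $w\in\mathbb R^n$.

*Proof.* Let $A_0\triangleq Df(0)-G(0)$. The quadratic terms of the HJB equation at the origin give

$$\tfrac12w^{\rm T}\nabla^2Q(0)w+w^{\rm T}Df(0)w-\tfrac12w^{\rm T}G(0)w=0.$$

Since $\nabla^2Q(0)\succeq2\alpha I$ and $G(0)\succeq0$, it follows that $w^{\rm T}A_0w\le-\alpha|w|^2$.

By (4), $|F_{v_t}(x)-A_0x|\le C|x|^2$. Hence $x^{\rm T}\dot x\le-\frac\alpha2|x|^2$ when $|x|\le\rho$ and $\rho$ is small. As $|q|\le C|x|$, the later excess is at most $C\rho^2$. Decreasing $\rho$ proves 1).

Differentiating the HJB equation gives $\nabla^2V^\star F_{V^\star}=-\mathcal H_x(x,p^\star)$. Since $\dot x=F_{V^\star}-Gq$,

$$\dot p^\star=-\mathcal H_x(x,p^\star)-\nabla^2V^\star Gq.$$

By (2), $\mathcal H_x(x,p)-\mathcal H_x(x,p^\star)=Df^{\rm T}q-Sq$, where $(Sq)_i\triangleq\frac12(p+p^\star)^{\rm T}(\partial_iG)q$. Thus (6) holds with

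$$M\triangleq Df^{\rm T}-\nabla^2V^\star G-S.$$

We have $\|S\|\le\frac L2|p+p^\star|\le C|x|$. Therefore $\|M-A_0^{\rm T}\|\le C_0|x|$ for a suitable $C_0$, which proves 2). ∎

For a fixed critic $v\in\mathcal B$, let $\mathcal E_v(y)$ be the total excess of the run from $y$ with $v_t\equiv v$. It is set to $+\infty$ if the trajectory leaves $\Omega$.

**Lemma 2.** There is $\sigma\in(0,1]$, depending only on $L$, with the following property. Suppose that $v\in\mathcal B$, $V^\star(y)\le\beta$ and $\mathcal E_v(y)\le1$. Let $|y'-y|\le\sigma$, and let $v_t$ be continuous on $[0,\infty)$ with $\|v_t-v\|_H\le\sigma$. Then the greedy run from $y'$ exists for all time, and

$$|\mathcal E(\infty)-\mathcal E_v(y)|\le1/4.$$

*Proof.* Let $\bar x$ be the run from $y$ with the fixed critic $v$. By (5),

$$\alpha|\bar x(t)|^2\le b_2,\qquad \alpha\int_0^\infty|\bar x|^2dt\le b_2.$$

So $\bar x$ stays at distance at least one from $\partial\Omega$, and $|\bar x(T)|\le\rho/2$ for some $T\le4b_2/(\alpha\rho^2)$.

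On $\Omega$, the field $F_v$ is $C$-Lipschitz and $|F_{v_t}-F_v|\le C\sigma$. Gronwall's inequality gives $|x-\bar x|\le C\sigma$ on $[0,T]$ as long as $x\in\Omega$. For small $\sigma$, the run therefore stays in $\Omega$ and satisfies $|x(T)|\le\rho$.

The two excess integrands differ by at most $C\sigma$ on $[0,T]$, so their integrals there differ by at most $1/8$ if $\sigma$ is small. By Lemma 1, both integrals over $[T,\infty)$ lie in $[0,1/8]$. ∎

### C. The Learning Law and Its Supervisor

Fix $\Lambda\triangleq2C_0^2/\alpha^2$ and a learning rate $a>0$. A *trial* from a state $y$ and a critic $v\in\mathcal B$ is the solution, with $x(0)=y$, $v_0=v$ and $c(0)=0$, of

$$\begin{gathered}\dot x=F_{v_t}(x),\qquad\dot c=r(x,\mu_{v_t}(x)),\qquad\dot v_t=\mathcal D_x^*\zeta,\\ \zeta\triangleq\omega\,(I-\omega\Gamma(x))^{-1}\nabla\mathcal R_{v_t}(x),\qquad\omega\triangleq a\,e^{\Lambda c}.\end{gathered}\tag{7}$$

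We have $\nabla\mathcal R_{v_t}=\mathcal H_x(x,p)+\nabla^2v_t\,\dot x$ and $\dot p=\nabla^2v_t\,\dot x+\Gamma\zeta$. The definition of $\zeta$ is therefore equivalent to

$$\zeta=\omega\big(\dot p+\mathcal H_x(x,p)\big).\tag{8}$$

Thus the critic is driven by the amount by which its predicted costate violates Pontryagin's adjoint equation.

Each trial is monitored through $\gamma(t)\triangleq c(t)+\alpha|x(t)|^2$. By (5),

$$\gamma(t)\le V^\star(x(0))+\mathcal E(t).\tag{9}$$

We denote the critic stored before episode $k$ by $\hat v_k\in\mathcal B$. The episode proceeds as follows.

1. Start a trial from $(x_k,\hat v_k)$.
2. The first time $\gamma$ reaches $b_1$ in this trial, declare an *alarm* and toss a fair coin. On heads, let the trial continue. On tails, stop it and apply $\mu_0$ for an exponentially distributed time of mean one. Then start a new trial from the state reached, with the critic $\hat v_k$.
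3. If $\gamma$ reaches $b_2$ in either trial, stop that trial and apply $\mu_0$ for the rest of the episode.

The coin and the random time are independent of each other, of $x_k$, and of the past.

A trial that is never stopped is *complete*. Let $\hat v_k^+$ be the limit of the critic in the complete trial, and let $\hat v_k^+\triangleq\hat v_k$ if there is none. To allow for compression, we may replace $\hat v_k^+$ by any measurably chosen function within $H$-distance $\delta_k$ of it, where $\delta_k\in[0,1]$ is prescribed. The next critic $\hat v_{k+1}$ is the radial projection of that function onto $\mathcal B$.

**Lemma 3.** There is $a_0\in(0,1]$, depending only on $L$, such that for $a\le a_0$ a trial with $\gamma(0)<b_2$ exists uniquely until it is stopped, and

$$|\zeta|\le Ca|x|,\qquad\|v_t-v_0\|_H\le\sigma/2.\tag{10}$$

In a complete trial, $x(t)\to0$, $\int_0^\infty|x|\,dt\le C$, and $v_t$ converges in norm.

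*Proof.* Suppose that $\gamma\le b_2$ and $\|v_t-v_0\|_H\le1$. Then $x$ is in the interior of $\Omega$ and $a\le\omega\le ae^{\Lambda b_2}$. For small $a_0$ we have $\omega\|\Gamma\|\le1/2$. The right side of (7) is then bounded and locally Lipschitz in $(x,c,v)$.

By (4), $|\zeta|\le Ca|x|$ and $\|\dot v_t\|_H\le Ca|x|^2$. Since $\alpha\int|x|^2dt\le b_2$, we obtain $\int\|\dot v_t\|_H\,dt\le Ca$. This is at most $\sigma/2$ for small $a_0$. Continuation now gives existence, (10), and convergence of $v_t$.

A complete trial reaches $|x|\le\rho$ by time $b_2/(\alpha\rho^2)$. Lemma 1 gives the remaining claims. ∎

From now on, Assumptions 1–3 hold and $0<a\le a_0$.

### D. Coordinate Realization

Let $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega$ be centers whose Grammian $\mathbb K_N\triangleq[\mathfrak K(\xi_i,\xi_j)]$ is invertible. Let $H_N$ be the span of the functions $\mathfrak K(\xi_j,\cdot)$, and let $\Pi_N$ be the orthogonal projection onto it. The space $H_N$ satisfies Assumption 3 with the same $\kappa$. It can therefore replace $H$ without changing $L$, $\Lambda$ or $a_0$.

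Write $v_t=v^\circ+\sum_j\hat W_j(t)\mathfrak K(\xi_j,\cdot)$, and let $\Phi(x)\in\mathbb R^{n\times N}$ have columns $\nabla_x\mathfrak K(\xi_j,x)$. In $H_N$, the critic equation in (7) becomes

$$\mathbb K_N\dot{\hat W}=\omega\,\Phi^{\rm T}\big(I-\omega\,\Phi\mathbb K_N^{-1}\Phi^{\rm T}\big)^{-1}\nabla\mathcal R_{v_t}(x).$$

*Remark 1.* The critic laws of [1], [2] evaluate $f$, $g$ and $Q$ at $x(t)$. The law (7) also uses their first derivatives at that point. It does not evaluate the model at any other state.

### E. Online Performance Bounds

For a comparison function $z\in\mathcal B$, define the approximation error

$$\epsilon(z)\triangleq\sup_{x\in\Omega}\|\nabla^2z(x)-\nabla^2V^\star(x)\|.$$

The first theorem charges the excess of a trial to the progress of the critic.

**Theorem 1.** There is $C_1$, depending only on $L$, such that for every $z\in\mathcal B$ and every complete trial from $(y,v)$ with limiting critic $v^+$,

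$$\mathcal E(\infty)+|\nabla v(y)-\nabla V^\star(y)|^2\le C\left(\frac{\|v-z\|_H^2-\|v^+-z\|_H^2}{a}+C_1\epsilon(z)^2\right).\tag{11}$$

*Proof.* Write $\epsilon=\epsilon(z)$ and split $q=e+d$, where

$$e\triangleq\mathcal D_x(v_t-z),\qquad d\triangleq\nabla(z-V^\star)(x).$$

Since $\nabla(z-V^\star)(0)=0$, we have $|d|\le\epsilon|x|$. Also $|\dot d|\le\epsilon|\dot x|\le C\epsilon|x|$. By (6) and (8),

$$\zeta=\omega(\dot e+Me+w),\qquad w\triangleq\dot d+Md,\qquad|w|\le C\epsilon|x|.$$

Consider the function

$$\mathcal V\triangleq\|v_t-z\|_H^2-\omega|e|^2.$$

Its first term has derivative $2e^{\rm T}\zeta$, and $\dot\omega=\Lambda r\omega$. The terms containing $\dot e$ cancel, leaving

$$\dot{\mathcal V}=\omega\big(2e^{\rm T}Me-\Lambda r|e|^2+2e^{\rm T}w\big).$$

The choice of $\Lambda$ and the bound $r\ge\alpha|x|^2$ give

$$2C_0|x|\le\frac\alpha2+\frac{2C_0^2}{\alpha}|x|^2\le\frac\alpha2+\Lambda r.$$

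Moreover, $2e^{\rm T}w\le\frac\alpha2|e|^2+\frac2\alpha|w|^2$. Lemma 1 and $a\le\omega\le Ca$ now yield

$$\dot{\mathcal V}\le-\alpha a|e|^2+Ca\epsilon^2|x|^2.$$

By Lemma 3, $\omega|e|^2\to0$. Integrating over $[0,\infty)$ gives

$$|e(0)|^2+\alpha\int_0^\infty|e|^2dt\le\frac{\|v-z\|_H^2-\|v^+-z\|_H^2}{a}+C\epsilon^2.$$

Finally, $|q|^2\le2|e|^2+2\epsilon^2|x|^2$ and $\mathcal E(\infty)\le\frac L2\int_0^\infty|q|^2dt$. This proves (11). ∎

Theorem 1 gives no information about a stopped trial, and a destabilizing critic may produce only such trials from $x_k$. The supervisor deals with this case. The trajectory of $\mu_0$ leads from states where the critic fails to states where it succeeds. A trial started just before this transition is complete, and its excess is bounded below.

**Lemma 4.** There is $\pi_0>0$, depending only on $L$, with the following property. If the trial from $(x_k,\hat v_k)$ raises an alarm, then with conditional probability at least $\pi_0$ the episode contains a complete trial with $\mathcal E(\infty)\ge1/2$.

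*Proof.* Write $v=\hat v_k$ and let $t_1$ be the alarm time. By (3) and (9), $\mathcal E(t_1)\ge1$. Let $y(\tau)$ be the trajectory of $\mu_0$ with $y(0)=x(t_1)$. Since $\alpha|y(0)|^2\le b_1$,

$$V^\star(y(\tau))\le V_{\mu_0}(y(\tau))\le\beta,\qquad\alpha\int_0^\infty|y|^2d\tau\le\beta.$$

In particular, $y$ stays in $\Omega$ and has speed at most $L$. Set

$$\Delta\triangleq\sigma/L,\qquad\mathcal T\triangleq\{\tau\ge0:\mathcal E_v(y(\tau))\le1\},\qquad\tau_*\triangleq\inf\mathcal T.$$

The path reaches $|y|\le\rho$ by time $T_1\triangleq b_2/(\alpha\rho^2)$. Hence $\tau_*\le T_1$ by Lemma 1.

We shall apply Lemma 2 to the critic of a trial, as (10) permits. If the trial were stopped, its critic would be extended as a constant. The resulting bound on the excess then holds up to the stopping time.

*Case 1: $\tau_*<\Delta$.* Choose $\tau_1\in\mathcal T$ with $\tau_1\le\Delta$, and suppose that the coin shows heads. Apply Lemma 2 with reference point $y(\tau_1)$ and starting point $x(t_1)$. The excess after $t_1$ is at most $5/4$. By (5), for $t\ge t_1$,

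$$\gamma(t)\le c(t_1)+V^\star(x(t_1))+\tfrac54\le b_1+\beta+\tfrac54<b_2.$$

The trial is therefore complete, and its excess is at least one. This happens with probability $1/2$.

*Case 2: $\tau_*\ge\Delta$.* Choose $\tau_1\in\mathcal T$ with $\tau_1\le\tau_*+\Delta/2$. With probability at least $\frac\Delta4e^{-T_1}$, the coin shows tails and the random time $\tau$ lies in $[\tau_*-\Delta/2,\tau_*)$. On this event,

$$|y(\tau)-y(\tau_1)|\le\sigma,\qquad\mathcal E_v(y(\tau))>1.$$

Lemma 2 with the constant critic $v$ gives $3/4<\mathcal E_v(y(\tau_1))\le1$. Lemma 2 with the critic of the new trial bounds the excess of that trial by $5/4$. By (9), $\gamma\le\beta+5/4<b_2$, so the trial is complete. The same application of Lemma 2 gives $\mathcal E(\infty)\ge3/4-1/4$.

Thus $\pi_0\triangleq\frac\Delta4e^{-T_1}$ works in both cases. ∎

We can now prove the main result.

**Theorem 2.** Let Assumptions 1–3 hold, let $0<a\le a_0$, and let $\hat v_1\in\mathcal B$ be arbitrary. In every episode, $x(t)\to0$ and $J_k\le C$. If $A_K$ is the number of alarms in the first $K$ episodes, then for every $K$ and every $z\in\mathcal B$,

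$$\begin{aligned}&\mathbb E\Big[\mathrm{Reg}_K+A_K+\sum_{k=1}^K|\nabla\hat v_k(x_k)-\nabla V^\star(x_k)|^2\Big]\\&\qquad\le\frac Ca\Big(\|\hat v_1-z\|_H^2+\sum_{k=1}^K\delta_k\Big)+CK\epsilon(z)^2.\end{aligned}\tag{12}$$

In particular, if $V^\star\in\mathcal B$ and $\delta_k=0$ for all $k$, then

$$\mathbb E\sum_{k=1}^\infty\big(J_k-V^\star(x_k)\big)\le\frac Ca\,\|\hat v_1-V^\star\|_H^2.\tag{13}$$

*Proof.* Adding the costs of the possible phases gives $J_k\le b_1+\beta+b_2+L$. The last phase is either a complete trial or a run of $\mu_0$. In the first case, $x(t)\to0$ by Lemma 3. In the second, $\alpha|x(t)|^2\le V_{\mu_0}(x(t))$, and the right side is the tail of a convergent integral.

Let $\ell_k$ be the contribution of episode $k$ to the bracket in (12), and put

$$Y_k\triangleq\frac{\|\hat v_k-z\|_H^2-\|\hat v_k^+-z\|_H^2}{a}+C_1\epsilon(z)^2.$$

Then $Y_k\ge0$. This follows from Theorem 1 if there is a complete trial, and from $\hat v_k^+=\hat v_k$ otherwise.

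Let $\mathcal F_k$ be generated by $x_k$ and the earlier episodes. It determines whether an alarm occurs in episode $k$.

- If there is no alarm, the episode is one complete trial. Then $J_k-V^\star(x_k)=\mathcal E(\infty)$ by (5), and Theorem 1 gives $\ell_k\le CY_k$.
- If there is an alarm, then $\ell_k\le C$. Lemma 4, Theorem 1 and $Y_k\ge0$ give $\mathbb E[Y_k\mid\mathcal F_k]\ge\pi_0/C$.

In both cases, $\mathbb E[\ell_k\mid\mathcal F_k]\le C\,\mathbb E[Y_k\mid\mathcal F_k]$.

Projection onto $\mathcal B$ does not increase the distance to $z$, and $\|\hat v_k^+-z\|_H\le2B+1$. Hence

$$\|\hat v_{k+1}-z\|_H^2\le\|\hat v_k^+-z\|_H^2+C\delta_k.$$

Summing the $Y_k$ and telescoping proves (12). Taking $z=V^\star$ and letting $K\to\infty$ proves (13). ∎

**Corollary 1.** Suppose in addition that $V^\star\in\mathcal B$ and $\delta_k=0$ for all $k$.

1. The error $\|\hat v_k-V^\star\|_H$ never increases. Almost surely, the total regret is finite and $\mu_0$ is used in only finitely many episodes.
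2. If $\|\hat v_1-V^\star\|_H\le\sigma/2$, no alarm ever occurs, and (13) holds without the expectation.
3. Let $X_0$ be a closed ball about the origin. Draw each $x_k$, independently of the past, from a fixed distribution $\nu$ with support $X_0$. Then almost surely $\hat v_k\to V^\star$ in $C^2(X_0)$, and $\mu_{\hat v_k}\to u^\star$ uniformly on $X_0$.

*Proof.* Part 1) follows from $Y_k\ge0$ and (12), with $z=V^\star$.

For 2), part 1) and (10) keep every trial within $\sigma$ of $V^\star$. Apply Lemma 2 with $v=V^\star$ and $y=y'=x_k$. The excess is at most $1/4$, whereas an alarm requires an excess of at least one. Hence $\ell_k\le CY_k$ in every episode.

For 3), (12) gives $\sum_k\mathbb E\|\nabla\hat v_k-\nabla V^\star\|_{L^2(\nu)}^2<\infty$, so these norms tend to zero almost surely. The critics are bounded in $C^3(X_0)$ and hence precompact in $C^2(X_0)$. Every limit point has gradient $\nabla V^\star$ and vanishes at the origin, so it equals $V^\star$. ∎

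*Remark 2.* The dimension $n$ enters (12) only through $L$, although $L$ may grow with $n$ for a given family of plants. The values of $C$ and $1/a_0$ produced by the proofs are at least exponential in $L$. They are not intended as tuning rules.

## IV. Explicit Regret Bounds and the Placement of Centers

We first fix the centers in advance. The relevant power function is the one for second derivatives, and its supremum is

$$\mathcal P_N\triangleq\sup\big\{\|\nabla^2[(I-\Pi_N)\phi](x)\|:\ x\in\Omega,\ \|\phi\|_H\le1\big\}.$$

The fill distance is $h\triangleq\sup_{x\in\Omega}\min_j|x-\xi_j|$.

**Theorem 3.** Let the hypotheses of Theorem 2 hold, with $V^\star\in\mathcal B$. Run the supervised law in $H_N$, with $\hat v_1=v^\circ$ and $\delta_k=0$. Then, with $C$ independent of the centers,

$$\frac1K\,\mathbb E\,\mathrm{Reg}_K\le C\,\|V^\star-v^\circ\|_H^2\Big(\frac1{aK}+\mathcal P_N^2\Big).\tag{14}$$

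If $H$ is obtained from a Sobolev-Matérn space of order $s>n/2+3$, then $\mathcal P_N^2\le C'h^{2s-4-n}$ for all small enough $h$. Here $C'$ depends on $n$, $\Omega$ and the kernel.

*Proof.* Take $z\triangleq v^\circ+\Pi_N(V^\star-v^\circ)$. Then

$$\|z-v^\circ\|_H\le\|V^\star-v^\circ\|_H,\qquad\epsilon(z)\le\mathcal P_N\|V^\star-v^\circ\|_H.$$

Theorem 2, applied in $H_N$, gives (14).

For the last claim we use the sampling inequality [15, Thm. 11.32]. On a ball, for $s>n/2+3$ and $h$ small enough, it states that every $\psi\in W_2^s(\Omega)$ vanishing on $\Xi_N$ satisfies

$$\sup_\Omega\|\nabla^2\psi\|\le C''h^{s-2-n/2}\|\psi\|_{W_2^s(\Omega)},$$

with $C''$ independent of $\psi$ and $\Xi_N$. Apply this to $\psi=(I-\Pi_N)\phi$, which vanishes on $\Xi_N$ and satisfies $\|\psi\|_H\le\|\phi\|_H$. ∎

The bound (14) has the geometric form sought in [1]. It measures the closed-loop cost against the optimum, and it contains neither a PE constant nor a dead-zone width. For quasi-uniform centers, its exponent in $N$ still depends on $n$. Placing the centers along the trajectories removes that dependence.

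**Theorem 4.** Let the hypotheses of Theorem 2 hold, with $V^\star\in\mathcal B$, $\hat v_1=v^\circ$ and $a=a_0$. For each $K$, the compression step can be chosen so that $\mathbb E\,\mathrm{Reg}_K\le C$ and every stored critic $\hat v_k$, $k\le K+1$, has the form

$$\hat v_k=v^\circ+\sum_{i=1}^{N}\mathcal D_{\xi_i}^*\lambda_i,\qquad N\le CK^2.$$

Here $\lambda_i\in\mathbb R^n$, and the centers $\xi_i$ are visited states. Thus a budget of $N$ stored basis functions gives an expected average regret of $O(N^{-1/2})$ in every dimension.

*Proof.* In a complete trial, $\hat v_k^+-\hat v_k=\int_0^\infty\mathcal D^*_{x(t)}\zeta\,dt$. By (4) and Lemma 3, the path has length at most $C$, and $\int_0^\infty|\zeta|\,dt\le Ca$.

Given $l\in(0,1]$, split $[0,\infty)$ into at most $C/l$ intervals $I_i$, on each of which the path has length at most $l$. Let $\xi_i$ be the state at the start of $I_i$, and put $\lambda_i\triangleq\int_{I_i}\zeta\,dt$. By (4),

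$$\Big\|\hat v_k^+-\hat v_k-\sum_i\mathcal D_{\xi_i}^*\lambda_i\Big\|_H\le Cal.$$

Choose $l$ of order $1/K$ so that the right side is at most $\delta_k\triangleq a/K$. Each episode then adds at most $CK$ terms, and the projection only rescales the coefficients. Finally, apply (12) with $z=V^\star$. ∎

## V. An Analytical Example

This section examines the sharpness of (13) and the role of the gradient of the residual. Consider

$$\dot x_1=-x_1,\qquad\dot x_2=u,\qquad R=\tfrac12,\qquad Q_\theta(x)=x_1^2+\tfrac12x_2^2+\theta\,\eta'(x_1)\,x_2.$$

In this section, subscripts on $x$ denote components. The function $\eta$ is smooth, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$. Every episode starts at $(1,0)$, and $\mu_0(x)=-x_2$.

The HJB equation is $Q_\theta=x_1\partial_1V+\frac12(\partial_2V)^2$. Substitution shows that it is solved on $\mathbb R^2$ by

$$V_\theta(x)=\tfrac12|x|^2+\theta\,\frac{\eta(x_1)}{x_1}\,x_2-\frac{\theta^2}{2}\int_0^{x_1}\frac{\eta(\lambda)^2}{\lambda^3}\,d\lambda,$$

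whose greedy control is $u_\theta^\star=-x_2-\theta\eta(x_1)/x_1$.

For some $\theta_0>0$ and all $|\theta|\le\theta_0$, both $Q_\theta$ and $V_\theta$ lie between $|x|^2/4$ and $2|x|^2$. A trajectory of finite cost approaches the origin along a sequence of times. Completing the square as in (5) shows that its cost is

$$V_\theta(x(0))+\tfrac12\int_0^\infty(u-u_\theta^\star)^2dt.\tag{15}$$

Under $u_\theta^\star$ we have $\dot V_\theta=-r$, so this feedback has finite cost. Hence $V^\star=V_\theta$.

For a fixed Sobolev-Matérn space of order $s>4$, Assumptions 1–3 hold and $V_\theta\in\mathcal B$, with $B$ and $L$ independent of $\theta$. Moreover, $\|V_\theta-v^\circ\|_H=O(|\theta|)$.

**Theorem 5.** Let $|\theta|\le\theta_0$ in this example.

1. The supervised law, with $\hat v_1=v^\circ$, $a=a_0$ and $\delta_k=0$, has $\mathbb E\,\mathrm{Reg}_K=O(\theta^2)$ uniformly in $K$.
2. Consider any causal, possibly randomized, controller that sees the state cost only through its values and derivatives at the origin and at states already visited. For at least one of $Q_\theta$ and $Q_{-\theta}$, it has $\mathbb E\,\mathrm{Reg}_1\ge\frac34\theta^2$.
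3. Consider a learner that starts from $v^\circ$ and applies the greedy control. Suppose that it leaves its critic unchanged as long as the Bellman residual vanishes at all visited states. Then $\mathrm{Reg}_K\ge\frac34\theta^2K$.

*Proof.* Part 1) is (13).

For $t<\ln2$ we have $x_1=e^{-t}>1/2$ under every input. The costs $Q_\theta$ and $Q_{-\theta}$ agree in this half-plane and near the origin. The controller in 2) therefore generates the same distribution of $(x,u)$ on $[0,\ln2)$ for both problems. On that interval, $u^\star_{\pm\theta}=-x_2\mp\theta e^t$. By (15), the mean of the two expected regrets is at least

$$\tfrac12\int_0^{\ln2}\theta^2e^{2t}dt=\tfrac34\theta^2.$$

For 3), the greedy control $-x_2$ keeps the state on the axis $x_2=0$. There the residual $\mathcal R_{v^\circ}=\theta\eta'(x_1)x_2$ vanishes. So the critic never changes and $u\equiv0$. By (15), each episode has regret at least $\frac34\theta^2$. ∎

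Parts 1) and 2) show that the quadratic order in (13) is optimal for small initial errors, among controllers with local information. Part 3) quantifies an observation of [10]. It covers the critic laws of [1], [2], with normalization or a dead zone, when they are closed with the greedy policy and no probing signal is added.

## VI. Conclusions

This paper has shown that an online critic can attain optimal closed-loop performance at a finite expected total cost of learning, without excitation. The law evaluates the model and its first derivatives along its own trajectories, and its regret is controlled by the native norm of the initial error. With fixed centers, the remaining cost per episode is bounded by a squared power function. With centers placed on the trajectories, the exponent of the rate does not depend on the dimension.

These results require a known admissible policy and linearization, quadratic lower bounds, and an optimal value function that is $C^3$ on $\Omega$. Finite total regret is proved when that function also belongs to $\mathcal B$. Nonsmooth value functions, unknown Jacobians and persistent disturbances are not covered.

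## References

[1] S. Niu, A. Bouland, H. Wang, F. Fotiadis, A. Kurdila, A. L'Afflitto, S. T. Paruchuri, and K. G. Vamvoudakis, "Convergence rates of online critic value function approximation in native spaces," arXiv:2405.05887, 2024.

[2] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[3] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

[4] T. Bian and Z.-P. Jiang, "Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, 2022.

[5] T. Ehring, B. Azmi, and B. Haasdonk, "Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions," arXiv:2512.07477, 2025.

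[6] E. Berthier, Z. Kobeissi, and F. Bach, "A stochastic optimization approach to control-affine optimal control problems," arXiv:2609.29265, 2026.

[7] Z. Wen and B. Van Roy, "Efficient reinforcement learning in deterministic systems with value function generalization," *Math. Oper. Res.*, vol. 42, 2017.

[8] J. Blanchet, L. Hao, and R. Xu, "Frequency-uniform log-regret reinforcement learning for diffusions," arXiv:2610.36758, 2026.

[9] P. J. Werbos, "Approximate dynamic programming for real-time control and neural modeling," in *Handbook of Intelligent Control*. Van Nostrand Reinhold, 1992.

[10] M. Fairbank and E. Alonso, "The local optimality of reinforcement learning by value gradients, and its relationship to policy gradient learning," arXiv:1101.0428, 2011.

[11] M. Fairbank and E. Alonso, "The divergence of reinforcement learning algorithms with value-iteration and function approximation," arXiv:1107.4606, 2011.

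[12] A. Bensoussan, J. Han, S. C. P. Yam, and X. Zhou, "Value-gradient based formulation of optimal control problem and machine learning algorithm," *SIAM J. Numer. Anal.*, vol. 61, 2023.

[13] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, vol. 22, 1996.

[14] I. Uchendu et al., "Jump-start reinforcement learning," in *Proc. Int. Conf. Machine Learning*, 2023.

[15] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.
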